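# The Exact Worst-Case Exponent of Langevin Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $L$-smooth objectives that are strongly convex outside a ball of radius $R$, Ma, Chen, Jin, Flammarion and Jordan left a factor $LR^2/\epsilon$ in the exponent between the query lower bound for $\epsilon$-optimization and the cost of optimizing by Langevin sampling. We show that the unadjusted Langevin algorithm must pay this factor under every schedule of temperatures and of step sizes up to $1/L$, monotone or not. We also find the leading constant. In high dimension $d$, with energy barriers at most $H$, the best schedule needs time
$$\exp\Big((1+o(1))\frac{dH}{2\epsilon}\ln\frac H\epsilon\Big).$$
This is the cost of exhaustive search raised to the power $H/\epsilon$, and a constant temperature attains it. In contrast, the Metropolis-adjusted algorithm removes the factor by mixing one very small and one very large step size.

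---

A sampler for the density proportional to $e^{-\beta U}$ becomes an optimizer when $\beta$ is large. Ma et al. [1] studied this reduction for objectives that are $L$-smooth and $m$-strongly convex outside a ball of radius $R$. Write $\Lambda=LR^2/\epsilon$. They proved that every algorithm needs $(c\Lambda)^{d/2}$ queries to reach accuracy $\epsilon$, and that Langevin algorithms need at most $e^{\widetilde O(d\Lambda)}$ iterations. They also pointed out the gap between the two exponents. Their upper bound uses a single temperature, so one might hope to close the gap by cooling, reheating or cycling the step size.

Existing theory does not decide this. Classical work on annealing identifies the critical logarithmic cooling rate [2, 3] and, on finite state spaces, the best error exponent of monotone schedules [4]. Rates for logarithmic cooling in $\mathbb R^d$ appear in [5, 6]. These results fix the landscape and let time tend to infinity. Bounds that track both $d$ and $\epsilon$, such as [7, 8], are upper bounds.

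On the negative side, Chen et al. [9] handle arbitrary schedules for the discrete independent set problem. Chehab et al. [10] prove slow convergence of geometrically tempered Langevin sampling. Competition between narrow and wide modes is a known obstruction to tempering [11, 12], and our example uses that idea. Query lower bounds for sampling [12, 13, 14] apply to every algorithm, so they cannot exceed the cost of exhaustive search.

We prove a lower bound far above that cost and match it to leading order in the exponent. To our knowledge, this is the first determination of the joint dependence of Langevin annealing on dimension and accuracy over arbitrary schedules. A rapidly varying schedule need not keep the chain near any Gibbs measure, so we work directly with the Gaussian noise that drives it.

## 1 A Lower Bound for Every Schedule

Let $\mathcal U=\mathcal U(L,m,R)$ be the class of objectives in [1], recalled in Appendix A, and let $\kappa=L/m$. We say that $U$ has *depth at most $H$* if it has a global minimizer $x^*$ such that every $x$ is joined to $x^*$ by a path on which $U\le U(x)+H$.

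A *schedule* is a deterministic sequence of pairs $(h_k,\sigma_k)$ with $0\le h_k\le 1/L$ and $\sigma_k\ge0$. It defines the unadjusted Langevin algorithm (ULA)
$$X_0=0,\qquad X_{k+1}=X_k-h_k\nabla U(X_k)+\sigma_k\xi_k,\qquad \xi_k\sim\mathcal N(0,\mathbb I_d)\ \text{i.i.d.}\tag{1}$$
Inverse temperature $\beta_k$ corresponds to $\sigma_k^2=2h_k/\beta_k$. A Gaussian initialization is a step with $h_0=0$.

A run of $K$ steps takes *time* $t=L\sum_{k<K}h_k\le K$. It *succeeds* if $U(X_K)\le\min U+\epsilon$. Set
$$T_*=\exp\Big(\frac{dH}{2\epsilon}\ln\frac H\epsilon\Big).$$

**Theorem 1.** *For every $\theta\in(0,1)$ there are $c,C>0$ with the following property. Let $d\ge C$, $L\ge2m$, and $C\epsilon\le H\le LR^2/200$. Then some $C^\infty$ function $U\in\mathcal U$ of depth at most $H$ satisfies, for every schedule and every $K$,*
$$\mathbb P\big(U(X_K)\le \min U+\epsilon\big)\le e^{-cd}+t\,T_*^{-(1-\theta)}.$$

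The schedule may be designed with full knowledge of $U$. By conditioning, the bound extends to schedules and output times that are random but independent of the noise, with $\mathbb Et$ in place of $t$.

The hard objective is radially symmetric about its minimizer. A spherical ridge separates a central well from a spherical valley, which contains the starting point. The wall of the well is essentially the wall of the valley dilated by $1+\eta$, where $\eta=\epsilon/(2H)$. This makes the well slightly more than $\epsilon$ deeper.

The proof compares the two directions of travel over the ridge. Suppose a portion of the schedule carries the chain inward with probability $e^{-I}$. We distort the responsible noise so that it carries a chain in the well outward. The dilation costs a factor of about $e^{-2\eta I}$. However, an outward passage may point in any direction, and hypercontractivity shows that this gains about $(I/d)^{d/2}$. The gain exceeds the cost until
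$$I\approx\frac d{4\eta}\ln\frac1\eta\approx\ln T_*.$$
Thus any portion of the schedule that fills the well at a rate much above $1/T_*$ empties it much faster. Appendix B gives the proof.

## 2 Constant Temperature Attains the Bound

**Theorem 2.** *Let $\theta\in(0,1)$, and let $H/\epsilon$ exceed a constant depending only on $\theta$, $\kappa$ and $LR^2/H$. Set $\beta=(1+\frac\theta2)\frac d{2\epsilon}\ln\frac H\epsilon$. There are a constant step size and a number of steps $K$, with*
$$t\le T_*^{1+\theta},\qquad K\le T_*^{2+2\theta},$$
*such that ULA at inverse temperature $\beta$, initialized at $\mathcal N(0,\mathbb I_d/(\beta L))$, succeeds with probability at least $3/4$ on every $U\in\mathcal U$ of depth at most $H$.*

Fix $L\ge2m$, $R$ and $H\le LR^2/200$, and let $d\to\infty$ and $\epsilon\to0$ at any relative rate. Theorems 1 and 2 show that the optimal worst-case time is $T_*^{1+o(1)}$. For comparison, evaluating $U$ on a net of spacing $\sqrt{2\epsilon/L}$ costs $N^{1+o(1)}$ queries, where $N=(H/\epsilon)^{d/2}$. The two costs are related by $T_*=N^{H/\epsilon}$.

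The next statement shows how far scheduling can improve Corollary 1 and Theorem 1 of [1] for ULA.

**Corollary 1.** *Fix $\kappa\ge2$, and let $d$ be sufficiently large.*

*(a) For large $\Lambda$, the least $K$ for which some schedule succeeds with probability at least $1/2$ throughout $\mathcal U$ is $\exp(\Theta(d\Lambda\ln\Lambda))$.*

*(b) If $LR^2\ge Cd$, there is $U\in\mathcal U$ for which every schedule needs $K\ge e^{cLR^2}$ steps to come within total variation distance $1/2$ of the density proportional to $e^{-U}$. Here $c,C>0$ are absolute constants.*

**Can the Metropolis Adjustment Do Better?** The Metropolis-adjusted Langevin algorithm (MALA) proposes from $\mathcal N(x-h\nabla U(x),2h\mathbb I_d)$ and applies the Metropolis–Hastings test. It preserves its target even when $h\gg1/L$. Such large steps can move directly between neighborhoods of critical points, while small steps can descend to those neighborhoods. Combining the two follows the idea of small-world MCMC [15].

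**Theorem 3.** *Let $\epsilon_{\rm TV}\in(0,1)$, and put*
$$Q=2\kappa\Big(1+\frac{LR^2+\ln(1/\epsilon_{\rm TV})}d\Big).$$
*There are step sizes $h_-,h_+$, depending only on $d,L,m,R,\epsilon_{\rm TV}$, with the following property. Start from $\mathcal N(0,\mathbb I_d/L)$. At each iteration, stay put with probability $1/2$, and otherwise take a MALA step with $h$ uniform on $\{h_-,h_+\}$. For every $U\in\mathcal U$, this chain is within total variation distance $\epsilon_{\rm TV}$ of its target after $Q^{O(d)}$ iterations.*

*For $\Lambda\ge1$, the same chain applied to a suitable multiple $\beta U$ outputs an $\epsilon$-optimal point with probability at least $3/4$ after $(2\kappa\Lambda)^{O(d)}$ iterations.*

For fixed $\kappa$ and large $\Lambda$, this meets the query lower bound of [1] up to a constant factor in the exponent.

## 3 Discussion

The extra factor in [1] comes from two obstacles whose effects multiply in the exponent. Entropy forces the inverse temperature up to $\frac d{2\epsilon}\ln\frac H\epsilon$, and a barrier of height $H$ must then be crossed at that temperature. Theorem 1 shows that no schedule can overcome them separately.

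The theorem concerns schedules and output times that do not react to the trajectory. This restriction is necessary, because an algorithm that returns its best iterate can perform random search.

Two questions remain. The leading constant is exact for the time $t$, but we determine it for the iteration count only within a factor of two. We also do not know whether ULA can exploit steps much larger than $1/L$, as MALA does.

## Appendix A. Assumptions and the Hard Objective

Following [1], $U\in\mathcal U(L,m,R)$ means:

1. $\nabla U$ is $L$-Lipschitz and $\nabla^2U$ exists everywhere.
2. $U-\frac m2\|\cdot\|^2$ satisfies Jensen's inequality whenever the points and their barycenter all lie outside the ball $\mathbb B(0,R)$.
3. $\nabla U(0)=0$.

To construct the objective for Theorem 1, put
$$\alpha=\theta/100,\qquad\eta=\epsilon/(2H),\qquad\omega=\alpha\eta,\qquad r_{\rm ridge}=1+\eta,\qquad r_{\rm val}=2+\eta.$$
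Throughout Appendices A and B, the constants $c,C$ depend only on $\theta$, and both $d$ and $1/\eta$ are sufficiently large in terms of $\theta$. Define
$$F_0(r)=\begin{cases}r,& r\le r_{\rm ridge}/2,\\ r_{\rm ridge}-r,& r_{\rm ridge}/2\le r\le r_{\rm ridge}+1/2,\\ r-r_{\rm val},& r\ge r_{\rm ridge}+1/2.\end{cases}$$
Let $F$ be the convolution of $F_0$ with a smooth even probability density supported in $[-\omega,\omega]$. Then $|F-F_0|\le\omega$, and $F=F_0$ away from the $\omega$-neighborhoods of the two corners. With $g(z)=\min(z,1-z)$, we have:

- **(F1)** $F(0)=0$, $|F'|\le1$, and $|F|\le1$ on $[0,r_{\rm val}]$.
- **(F2)** On $[0,r_{\rm ridge}]$, $F$ is concave and $0\le F(r)\le\min(r,r_{\rm ridge}-r)$. In particular, $F(r)/r$ is nonincreasing there.
- **(F3)** $F(r)=r_{\rm ridge}-r$ when $|r-r_{\rm ridge}|\le1/4$.
- **(F4)** $-F(r_{\rm val}-z)\ge\max(0,g(z)-\omega)$ for $z\in[0,1]$.

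Let $u(r)=\int_0^rF$ and $R_0=2\sqrt{H/L}$. Choose $x^*$ with $\|x^*\|=r_{\rm val}R_0$, and set
$$U(x)=4H\,u\big(\|x-x^*\|/R_0\big).$$

*Membership in $\mathcal U$.* The function is smooth, since it is quadratic near $x^*$. Its Hessian eigenvalues are $LF'(r)$ and $LF(r)/r$, which lie in $[-L,L]$. Also $\nabla U(0)=0$, because $F(r_{\rm val})=0$.

For $r\ge2r_{\rm val}$, the derivative of $u(r)-r^2/4$ equals the nonnegative nondecreasing function $\max(0,r/2-r_{\rm val})$. Hence $U-\frac L4\|x-x^*\|^2$ agrees with a globally convex function outside $\mathbb B(x^*,2r_{\rm val}R_0)$. This ball lies in $\mathbb B(0,R)$ because $H\le LR^2/200$. Thus $U\in\mathcal U(L,L/2,R)\subset\mathcal U(L,m,R)$.

*Depth and optimality.* Smoothing lowers $\int F$ at the first corner and raises it by the same amount at the second. Therefore
$$u(r_{\rm val})=\eta/2+\eta^2/4,\qquad u(r_{\rm ridge})-u(r_{\rm val})\le1/4.$$
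The minimum of $U$ is $U(x^*)=0$, and radial paths show that the depth is at most $H$. Since $4Hu(r_{\rm val})>\epsilon$, every $\epsilon$-optimal point lies inside the ridge.

## Appendix B. Proofs for the Lower Bound

Translate and rescale so that $U(x)=u(\|x\|)$, $h_k\in[0,1]$ and $\|X_0\|=r_{\rm val}$. Write
$$r_k=\|X_k\|,\qquad\tau_k=\sum_{l<k}\sigma_l^2,\qquad h(k,k')=\sum_{k\le l<k'}h_l.$$
A step can be split into a gradient step followed by pure-noise steps without changing its law. We can also append pure-noise steps after $K$. We may therefore assume that $\sigma_k^2\le1/d$ and that $\tau_k$ takes every nonnegative integer value. Let $n_b$ be the first index with $\tau_{n_b}=b$.

Define the valley and the slope by
$$\mathcal V=\{\|x\|\ge r_{\rm val}-\omega\},\qquad \mathcal S=\{r_{\rm ridge}+\omega<\|x\|<r_{\rm val}-\omega\}.$$
A *crossing* is a pair $i<j$ such that $X_i\in\mathcal V$, $X_k\in\mathcal S$ for $i<k<j$, and $r_j\le r_{\rm ridge}+\omega$. It has *type* $(b,\ell)$, where $\ell\ge1$, if $n_b\le i<n_{b+1}$ and $n_{b+\ell-1}<j\le n_{b+\ell}$. Put
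$$p(b,\ell)=\mathbb P(\text{there is a crossing of type }(b,\ell)),$$
$$q(b,\ell)=\inf_x\mathbb P\big(X\text{ visits }\mathcal V\text{ during }[n_b,n_{b+\ell+2}]\mid X_{n_b}=x\big).$$

**Proposition 1.** *Let $A=(1-30\alpha)\frac d{4\eta}\ln\frac1\eta$. If $p(b,\ell)\ge e^{-A}$, then $p(b,\ell)\le e^{-cd}\ell^{-3}q(b,\ell)$.*

We also need three rough estimates.

**Lemma 1.**

*(a) $p(b,\ell)\le e^{-d\ell/200}$.*

*(b) If $r_k\ge r_{\rm ridge}$ at a stopping time $k\le n_b$, then $X$ visits $\mathcal V$ during $[k,n_{b+2}]$ with conditional probability at least $1/3$.*

*(c) If $h(k,k')\le1$, then from any $X_k$ the chain visits $\mathcal V$ during $[k,k']$ with probability at least $\mathbb P(\mathcal N(0,\tau_{k'}-\tau_k)\ge4)$.*

### B.1 Proof of Theorem 1

Let $b_*=\max\{b:n_b\le K\}$. For $b\le b_*$, define
$$s_b=\sup_x\mathbb P\big(X\text{ avoids }\mathcal V\text{ during }[n_b,K]\mid X_{n_b}=x\big),$$
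and set $s_b=1$ for $b>b_*$. This sequence is nondecreasing.

On a successful run, the last visit to $\mathcal V$ before $K$ begins a crossing. The Markov property gives
$$\mathbb P(\text{success})\le\sum_{\ell\ge1}\sum_{b\le b_*}p(b,\ell)\,s_{b+\ell}.\tag{2}$$

*Terms with $p(b,\ell)\ge e^{-A}$.* If $b+\ell+2\le b_*$, then $s_b\le(1-q(b,\ell))s_{b+\ell+2}$. Hence
$$q(b,\ell)s_{b+\ell}\le s_{b+\ell+2}-s_b.$$
Telescoping, and bounding the last $\ell+2$ terms by one, gives $\sum_{b\le b_*}q(b,\ell)s_{b+\ell}\le2(\ell+2)$. By Proposition 1, these terms contribute at most $10e^{-cd}$ to (2).

*The remaining terms.* Lemma 1(a) gives $p(b,\ell)\le e^{-(1-\alpha)A}e^{-\alpha d\ell/200}$ for these terms. At most $t$ indices $b<b_*$ have $h(n_b,n_{b+1})>1$. For the other $b<b_*$, Lemma 1(c) gives $cs_b\le s_{b+1}-s_b$. Consequently
$$\sum_{b\le b_*}s_{b+\ell}\le\ell+t+C.$$
For large $d$, the remaining terms therefore contribute at most $(1+t)e^{-(1-\alpha)A}$.

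Finally, $(1-\alpha)A\ge\max\{d,(1-\theta)\ln T_*\}$. Decreasing $c$ completes the proof. ∎

### B.2 Proof of Proposition 1

We first describe a crossing through one-dimensional noise. Put $\zeta_k=-\langle\xi_k,X_k/r_k\rangle$, using a fixed unit vector if $r_k=0$. The $\zeta_k$ are i.i.d. standard Gaussians, and
$$r_{k+1}\ge r_k-h_kF(r_k)-\sigma_k\zeta_k.\tag{3}$$
By (F1), the map $r\mapsto r-h_kF(r)$ is nonnegative and nondecreasing on $[0,\infty)$.

Given a crossing and $\nu\in[\omega,1/8]$, let $j'$ be its first index with $r_{j'}\le r_{\rm ridge}+\nu$. Let $i'$ be its last earlier index with $r_{i'}\ge r_{\rm val}-\nu$. Set $z_{i'}=\nu$, and $z_k=r_{\rm val}-r_k$ for $i'<k\le j'$. Then $z_{j'}\ge1-\nu$. For $i'\le k<j'$ we have $z_k\in[\nu,1-\nu]$ and, by (3), monotonicity and (F4),
$$z_{k+1}\le z_k-h_k\big(g(z_k)-\omega\big)+\sigma_k\zeta_k.\tag{4}$$

On an enlarged probability space, take a standard Brownian motion $W$ with $W(\tau_{k+1})-W(\tau_k)=\sigma_k\zeta_k$. Its oscillation on an interval of length $x$ satisfies
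$$\mathbb P(\operatorname{osc}W>o)\le2e^{-o^2/(8x)}.\tag{5}$$

*Checkpoints.* Divide $[b,b+\ell]$ into cells of length $1/M$. For each of the $\ell M+1$ endpoints $x$, call the last index with $\tau_k\le x$ a checkpoint. For a crossing of type $(b,\ell)$, let $i''$ be the first checkpoint at or after $i'$. Then $\tau_{i'}$ and $\tau_{i''}$ lie in a common cell. If $W$ oscillates by at most $o<1-2\nu$ on every cell, then (4) implies
$$i''<j',\qquad z_{i''}\le\nu+o.\tag{6}$$

The next three lemmas approximate the noise, convert it into an outward passage, and account for the available directions. We write $\gamma$ for standard Gaussian measure.

**Lemma 2 (Few shifts suffice).** *Let $I\ge C$, and consider a finite run of steps of total variance at most $I$. There is a set $\Psi$ of at most $I^C$ vectors, each with $\|\psi\|^2\le2(1+\alpha)I$, such that with probability at least $1-e^{-I}/4$ some $\psi\in\Psi$ satisfies*
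$$\sum_{k\le l<k'}\sigma_l(\zeta_l-\psi_l)\le\frac\alpha{300}\big(1+I(\tau_{k'}-\tau_k)\big)$$
*for all $k\le k'$ in the run.*

**Lemma 3 (Stretching).** *Let $\mu\ge\omega$ and $\delta=\eta+16\mu\le1$. Let $i<j$, and suppose real numbers $z_k,\zeta_k,\psi_k$ satisfy:*

*(i) $z_i\le3\mu$ and $z_j\ge1-2\mu$;*

*(ii) $z_k\in[2\mu,1-2\mu]$ and (4) hold for $i\le k<j$;*

*(iii) $\delta\sum_{k\le l<k'}\sigma_l(\zeta_l-\psi_l)\le\mu(1+h(k,k'))$ for $i\le k\le k'\le j$.*

*Let $X'$ be any trajectory of the recursion in (1), with noise $\xi'$. Suppose a unit vector $e$ satisfies $\langle X'_i,e\rangle\ge0$ and $\langle\xi'_k,e\rangle=\zeta_k+\delta\psi_k$ for $i\le k<j$. Then $\|X'_k\|\ge r_{\rm ridge}$ for some $k\in[i,j]$.*

**Lemma 4 (Gain from directions).** *Let $\mathcal C\subset\mathbb R^n$ be Borel with $\gamma(\mathcal C)\ge p'$, where $0<p'\le e^{-I}$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians in $\mathbb R^d$. For any fixed hemisphere $\mathcal H$ and any $v\in(0,1)$,*
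$$\mathbb P\big(\exists e\in\mathcal H:\ (\langle\xi_k,e\rangle)_{k\le n}\in\mathcal C\big)\ge\frac{p'}{v^{(d-1)/2}+e^{-Iv/4}}.$$

**Proof of Proposition 1.** Write $p=p(b,\ell)=e^{-I}$ and $q=q(b,\ell)$. By Lemma 1(a), $d\ell/200\le I\le A$, and in particular $\ell\le I$. It suffices to prove $q/p\ge e^{cd}I^3$.

*Step 1: hot intervals.* Suppose some subinterval of $[n_b,n_{b+\ell}]$ has $h(k,k')\le1$ and variance at least $64/I$. Lemma 1(c) then gives
$$q\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt I/2\big)\ge ce^{-I/4},$$
which suffices.

Assume there is no such subinterval. Any interval splits greedily into at most $1+2h(k,k')$ runs of total step size at most one. Thus, throughout $[n_b,n_{b+\ell}]$,
$$I(\tau_{k'}-\tau_k)\le128\big(1+h(k,k')\big).\tag{7}$$

*Step 2: fixing a start and a shift.* Set $\mu=\omega+1/I$ and $\delta=\eta+16\mu$. Then $\delta\le\alpha$ and $\delta\le2\mu/\alpha$. By (7), the conclusion of Lemma 2 implies condition (iii) of Lemma 3.

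Use checkpoints with $\nu=2\mu$, $M=\lceil16I^3\rceil$ and $o=1/I$. By (5), the oscillation condition fails with probability at most $2\ell Me^{-2I}\le p/4$.

With probability at least $p/2$, a crossing occurs while both this condition and the conclusion of Lemma 2 hold. By (6), conditions (i)–(iii) then hold with some checkpoint as the starting index and some $\psi\in\Psi$. There are at most $I^C$ such pairs.

We can therefore fix a checkpoint $i$ and a vector $\psi$ for which the set
$$\mathcal C=\big\{(\zeta_k)_{i\le k<n_{b+\ell}}:\ \text{(i)–(iii) hold for some }j\le n_{b+\ell}\text{ and some }(z_k)\big\}$$
has $\gamma(\mathcal C)\ge pI^{-C}$. This set is closed, since one may take $z_j=1-2\mu$ and the other $z_k$ range over a compact set. Restrict $\psi$ to these coordinates.

*Step 3: the cost of shifting.* The half-space $\{\langle\psi,\zeta\rangle>2(1+\alpha)I\}$ has measure at most $e^{-(1+\alpha)I}\le\gamma(\mathcal C)/2$. Hence
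$$\gamma(\mathcal C+\delta\psi)=\int_{\mathcal C}e^{-\delta\langle\psi,\zeta\rangle-\delta^2\|\psi\|^2/2}\,d\gamma\ \ge\ \tfrac12\gamma(\mathcal C)\,e^{-(1+\alpha)(2+\delta)\delta I}.$$
Since $\delta I=(1+16\alpha)\eta I+16$, after enlarging $C$ this is at least
$$p':=p\,I^{-C}e^{-2(1+20\alpha)\eta I}.$$

Start a new chain $X'$ from any point at index $n_b$, and condition on $X'_i$. Apply Lemma 4 to $\mathcal C+\delta\psi$ and a hemisphere on which $\langle X'_i,e\rangle\ge0$. On the resulting event, Lemma 3 shows that $X'$ reaches radius $r_{\rm ridge}$ by index $n_{b+\ell}$. Lemma 1(b) now gives
$$\frac qp\ge\frac{I^{-C}e^{-2(1+20\alpha)\eta I}}{3\big(v^{(d-1)/2}+e^{-Iv/4}\big)}\qquad\text{for all }v\in(0,1).\tag{8}$$

*Step 4: comparing gain and cost.* Put $x=I/d\ge1/200$. Choose $x_0\ge3$, depending only on $\alpha$, such that $x^\alpha\ge2\ln x$ for $x\ge x_0$.

If $x\le x_0$, take $v=1/2$. The denominator in (8) is at most $6e^{-d/1600}$, and the numerator is at least $(x_0d)^{-C}e^{-3\eta x_0d}$. This suffices for small $\eta$ and large $d$.

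If $x>x_0$, take $v=x^{\alpha-1}$. The denominator is at most $6x^{-(1-2\alpha)d/2}$. The function $x/\ln x$ is increasing in this range, and $A/d\ge1/\eta$. Therefore
$$\frac x{\ln x}\le\frac{A/d}{\ln(1/\eta)}=\frac{1-30\alpha}{4\eta}.$$
It follows that $2(1+20\alpha)\eta I\le(1-10\alpha)\frac d2\ln x$. Hence
$$q/p\ge\tfrac16(dx)^{-C}x^{4\alpha d}\ge e^{\alpha d}I^3$$
for large $d$. ∎

### B.3 Supporting Proofs

**Proof of Lemma 1.** Put $\lambda=d/36$. Suppose $r_k\ge\rho$ for some $\rho\in[r_{\rm ridge},r_{\rm val}]$. By (F1) and (F4), the radius after the gradient step is still at least $\rho$. A Gaussian integral gives
$$\mathbb E\big[e^{-\lambda r_{k+1}^2}\mid X_k\big]\le(1+2\lambda\sigma_k^2)^{-d/2}\exp\Big(-\frac{\lambda\rho^2}{1+2\lambda\sigma_k^2}\Big)\le e^{-\lambda\rho^2-\lambda d\sigma_k^2/4}.$$
The last step uses $\ln(1+y)\ge y/(1+y)$, $\rho\le3$ and $2\lambda\sigma_k^2\le1$. Thus $\exp(-\lambda r_k^2+\lambda d\tau_k/4)$ is a supermartingale while $X$ is in $\mathcal S$. We obtain two bounds, conditionally on the past:

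- **(E1)** From radius at least $r_{\rm ridge}+1/4$, the probability that the next iterate outside $\mathcal S$ has radius at most $r_{\rm ridge}+\omega$ is at most $e^{-\lambda/2}$.
- **(E2)** The probability of lying in $\mathcal S$ throughout $[n_b,n_{b+\ell}]$ is at most $e^{9\lambda-\lambda d\ell/4}\le e^{-\lambda\ell}$.

For (E1), take $\rho=r_{\rm ridge}+1/4$ at the first step and use optional stopping, noting that $(r_{\rm ridge}+1/4)^2-(r_{\rm ridge}+\omega)^2\ge1/2$.

(a) If $\ell\ge3$, a crossing stays in $\mathcal S$ during $[n_{b+1},n_{b+\ell-1}]$. By (E2), $p(b,\ell)\le e^{-d\ell/108}$.

If $\ell\le2$, use checkpoints with $\nu=\omega$, $M=d$ and $o=1/2$. By (5), (6) and (E1),
$$p(b,\ell)\le4de^{-d/32}+(2d+1)e^{-d/72}\le e^{-d/100}.$$

(b) Set $Y_k=0$ and $Y_{l+1}=(1+h_l)Y_l-\sigma_l\zeta_l$. By (3), (F3) and monotonicity, $r_l\ge r_{\rm ridge}+Y_l$ up to and including the first exit of $Y$ from $[-1/4,1/4]$.

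Conditionally on the past, $Y_{n_{b+1}}$ is a centered Gaussian of variance at least one. The exit therefore occurs by $n_{b+1}$ with probability at least $0.8$. By symmetry, an upward exit occurs by then with probability at least $0.4$. After such an exit, (E1) and (E2) show that $X$ visits $\mathcal V$ by $n_{b+2}$, except with probability $e^{-\lambda/2}+e^{-\lambda}$.

(c) Choose a unit vector $e$ with $\langle X_k,e\rangle\ge0$. If the chain avoids $\mathcal V$, its gradients have norm at most one, so
$$\langle X_{k'},e\rangle\ge-1+\sum_{k\le l<k'}\sigma_l\langle\xi_l,e\rangle.$$
If the sum is at least $4$, this puts $X_{k'}$ in $\mathcal V$, a contradiction. ∎

**Proof of Lemma 2.** Let $a=\alpha/5000$. Cover the variance interval of the run by at most $CI^2$ consecutive cells of length $a^2/(16I)$. Let $\Phi$ consist of the continuous functions $\phi$ that start at zero, are linear on each cell, have cell increments in $\{0,a^3,2a^3,\dots\}$, and satisfy
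$$\|\phi\|^2:=\int(\phi')^2\le3I.$$
A single increment $a^3$ has norm $4a^2\sqrt I$. Each $\phi\in\Phi$ is thus a sum of at most $3/(16a^4)$ such increments, so $|\Phi|\le I^C$.

By (5) and the Gaussian tail bound, the following hold except with probability $I^Ce^{-(1+\alpha)I}\le e^{-I}/4$. The oscillation of $W$ on every cell is at most $a$, and
$$\int\phi'\,dW\le\|\phi\|\sqrt{2(1+\alpha)I}\qquad\text{for all }\phi\in\Phi.\tag{9}$$

On this event, define $\phi_*$ by taking the positive part of each cell increment of $W$ and rounding it down to a multiple of $a^3$. Build $\phi_*$ from zero by adding one increment $a^3$ at a time. Every intermediate function satisfies $\|\phi\|^2\le\int\phi'\,dW$. If it belongs to $\Phi$, then (9) gives $\|\phi\|^2\le2(1+\alpha)I$. The next function then belongs to $\Phi$ too, because $\sqrt{2(1+\alpha)}+4a^2\le\sqrt3$. By induction, $\phi_*\in\Phi$ and $\|\phi_*\|^2\le2(1+\alpha)I$.

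The function $W-\phi_*$ increases by at most $a^3$ over a whole cell and by at most $a$ over part of one. Over any interval of length $x$, it therefore increases by at most
$$2a+16aIx\le\frac\alpha{300}(1+Ix).$$

For each $\phi\in\Phi$ with $\|\phi\|^2\le2(1+\alpha)I$, put $\psi_l=(\phi(\tau_{l+1})-\phi(\tau_l))/\sigma_l$, with $\psi_l=0$ if $\sigma_l=0$. Cauchy–Schwarz gives $\|\psi\|\le\|\phi\|$. These vectors form the required set $\Psi$. ∎

**Proof of Lemma 3.** Define $E_i=0$ and
$$E_{k+1}=\max\{0,\ E_k+\delta\sigma_k(\zeta_k-\psi_k)-\mu h_k\}.$$
Condition (iii) gives $0\le E_k\le\mu$. Put
$$w_k=(1+\delta)z_k-8\mu-E_k,\qquad D_k=(1+\delta)(g(z_k)-\omega)-\mu.$$
By (i), $w_i\le0$ and $w_j\ge1+\delta-13\mu\ge r_{\rm ridge}$. By (4),
$$w_{k+1}\le w_k-h_kD_k+\sigma_k(\zeta_k+\delta\psi_k).\tag{10}$$

For $i\le k<j$, condition (ii) gives $D_k\ge0$. Moreover,
$$w_k\le(1+\delta)z_k-8\mu,\qquad r_{\rm ridge}-w_k\le(1+\delta)(1-z_k)-7\mu.$$
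Since $D_k\ge(1+\delta)g(z_k)-3\mu$, we obtain
$$\min(w_k,r_{\rm ridge}-w_k)\le D_k.\tag{11}$$

Suppose $\|X'_k\|<r_{\rm ridge}$ throughout $[i,j]$. The projection $y_k=\langle X'_k,e\rangle$ satisfies
$$y_{k+1}=(1-h_ka_k)y_k+\sigma_k(\zeta_k+\delta\psi_k),\qquad a_k=\frac{F(\|X'_k\|)}{\|X'_k\|}\in[0,1],$$
with $a_k=1$ at the origin.

We show by induction that $y_k\ge w_k$. This holds at $k=i$. Given $y_k\ge w_k$, by (10) it suffices to check that $a_kw_k\le D_k$. This is immediate if $w_k\le0$. Otherwise $0<w_k\le\|X'_k\|$, and (F2) and (11) give $a_kw_k\le F(w_k)\le D_k$.

Hence $y_j\ge w_j\ge r_{\rm ridge}$, a contradiction. ∎

**Proof of Lemma 4.** Shrink $\mathcal C$ so that $\gamma(\mathcal C)=p'$. Let $Z$ be the normalized measure of the set of $e\in\mathcal H$ with $(\langle\xi_k,e\rangle)_k\in\mathcal C$. Then $\mathbb EZ=p'$.

Nelson's hypercontractive inequality [16] gives the following bound for $\rho$-correlated standard Gaussian vectors $\zeta,\zeta'$:
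$$\mathbb P(\zeta\in\mathcal C,\ \zeta'\in\mathcal C)\le\gamma(\mathcal C)^{2/(1+|\rho|)}.$$
The right side is at most $p'e^{-I(1-\rho^2)/4}$, because $\frac{1-|\rho|}{1+|\rho|}\ge\frac{1-\rho^2}4$.

Apply this with $\rho=\langle e,e'\rangle$, where $e,e'$ are independent and uniform on $\mathcal H$. The variable $1-\rho^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Rescaling the beta integral shows that $\mathbb P(1-\rho^2\le v)\le v^{(d-1)/2}$. Therefore
$$\mathbb EZ^2\le p'\big(v^{(d-1)/2}+e^{-Iv/4}\big).$$
The claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

## Appendix C. Proofs for the Upper Bounds

Here $C$ denotes an absolute constant. Let $U\in\mathcal U$, normalized by $U(0)=0$. Smoothness inside the ball and strong convexity along rays outside it give
$$\partial_rU(x)\ge m\|x\|-2LR,\qquad \frac m4\|x\|^2-4\kappa LR^2\le U(x)\le\frac L2\|x\|^2.\tag{12}$$
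The first inequality shows that $U\le U(x)+2\kappa LR^2$ on the segment $[0,x]$. Joining $x$ to a minimizer through the origin, we see that every $U\in\mathcal U$ has depth at most $2\kappa LR^2$.

**Lemma 5.** *Let $\Lambda\ge1$ and $\vartheta\in(0,1/2]$. If*
$$(1-\vartheta)\beta\epsilon\ge\frac d2\ln\frac{5000\kappa^2\Lambda}\vartheta,$$
*then the density proportional to $e^{-\beta U}$ gives mass at least $9/10$ to $\{U\le\min U+\epsilon\}$.*

**Lemma 6.** *Let $L=1$, let $U\in\mathcal U$ have depth at most $H$, and let $\pi\propto e^{-U}$. Take $Q$ as in Theorem 3, and start from $\mathcal N(0,\mathbb I_d)$.*

*(a) The diffusion $dY=-\nabla U(Y)\,ds+\sqrt2\,dB$ is within total variation distance $\epsilon_{\rm TV}$ of $\pi$ at time $Q^{Cd}e^H$.*

*(b) For suitable $h_\pm$ depending only on $d,\kappa,R,\epsilon_{\rm TV}$, the chain of Theorem 3 is within this distance after $Q^{Cd}$ iterations.*

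### C.1 Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** The rescaled potential $\beta U(y/\sqrt{\beta L})$ is $1$-smooth. It has condition number $\kappa$, squared radius $\beta LR^2$, and depth at most $\beta H$. Apply Lemma 6(a) to it with $\epsilon_{\rm TV}=1/20$, obtaining the time $t=Q^{Cd}e^{\beta H}$.

We discretize by the Girsanov argument of [17]. By (12) and Itô's formula, the rescaled diffusion satisfies
$$\mathbb E\|Y_s\|^2\le4\kappa^2\beta LR^2+2\kappa d\le Q^2d.$$
The relative entropy of its path law with respect to the interpolated Euler scheme with step $h\le1$ is therefore at most
$$\frac14\int_0^t\mathbb E\|Y_s-Y_{h\lfloor s/h\rfloor}\|^2\,ds\le thQ^2d.$$
By Pinsker's inequality, $K=\lceil400t^2Q^2d\rceil$ equal steps give total variation error at most $1/20$.

For large $H/\epsilon$, Lemma 5 applies with $\vartheta=\theta/4$. The success probability is thus at least $4/5$. Finally, $\beta H=(1+\theta/2)\ln T_*$, while
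$$d\ln Q=O\big(d\ln(H/\epsilon)\big)=o(\ln T_*)$$
uniformly in $d$. This gives both bounds. ∎

**Proof of Theorem 3.** The sampling claim is Lemma 6(b) after rescaling. For optimization, apply it to $\beta U$ with $\beta=(d/\epsilon)\ln(10^4\kappa^2\Lambda)$ and $\epsilon_{\rm TV}=1/20$. Then $Q\le(2\kappa\Lambda)^C$, and Lemma 5 applies with $\vartheta=1/2$. ∎

**Proof of Corollary 1.** For (a), apply Theorem 1 with $H=LR^2/200$ and Theorem 2 with $H=2\kappa LR^2$.

For (b), take $H=LR^2/200$ and $\theta=1/2$. Define $\epsilon$ by $\epsilon=2d\ln(H/\epsilon)$. When $H/d$ is large, so is $H/\epsilon$, and $T_*=e^{H/4}$. The objective of Appendix A belongs to $\mathcal U(L,L/2,R)$, so Lemma 5 applies with $\beta=1$, $\kappa=2$ and $\vartheta=1/2$. An output within total variation distance $1/2$ of the target therefore succeeds with probability at least $2/5$. Theorem 1 gives $K\ge t\ge e^{H/8}/4$. ∎

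### C.2 Supporting Proofs

**Proof of Lemma 5.** On the ball of squared radius $2\vartheta\epsilon/L$ about a minimizer, $U\le\min U+\vartheta\epsilon$. For $j\ge1$, (12) places $\{U\le\min U+(j+1)\epsilon\}$ in a ball of squared radius $24j\kappa\Lambda\epsilon/m$. The mass of $\{j\epsilon<U-\min U\le(j+1)\epsilon\}$ is consequently at most
$$e^{-\beta\epsilon(j-\vartheta)}\big(12j\kappa^2\Lambda/\vartheta\big)^{d/2}\le\big(j\,400^{-j}\big)^{d/2}.$$
These bounds sum to less than $1/10$. ∎

**Proof of Lemma 6.** We use the path method of [3], keeping track of the dimension. Write $\lesssim$ for inequality up to a factor $Q^{Cd}$. We may assume $H\le2\kappa R^2$.

*Truncation.* By (12), the initial density relative to $\pi$ is at most $M=e^{4\kappa R^2}(2\kappa)^{d/2}$, and
$$\pi(\|x\|>D)\le M2^{d/2}e^{-D^2/(8\kappa)}.$$
Choose $D=CQ\sqrt d$ so that $M^2\pi(\|x\|>D)\le\epsilon_{\rm TV}^2$. Then choose $D'=CQ^2\sqrt d\ge D$ so that $\mathbb B(0,D')$ contains $\{U\le2D^2+H\}$.

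*Covering.* Put $a=d/(6D')$. Take a maximal $a$-separated subset $x_1,\dots,x_n$ of $\mathbb B(0,D')$ with $x_1=x^*$, and let $B_i=\mathbb B(x_i,3a)$. Then $n\lesssim1$. On $B_i$ we have $\|\nabla U\|\le2D'$ and $|U-U(x_i)|\le d$.

For a function $0\le f\le M$, let $f_i$ and $v_i$ be its mean and variance under the uniform law on $B_i$. Write $w_i=\pi(B_i)$. Then
$$\operatorname{Var}_\pi f-\epsilon_{\rm TV}^2\lesssim\sum_{i:\,\|x_i\|\le2D}w_i\big(v_i+(f_i-f_1)^2\big).\tag{13}$$
If $\|x_j-x_l\|\le2a$, then $B_j\cap B_l$ contains a ball of radius $a$, so
$$(f_j-f_l)^2\le2\cdot3^d(v_j+v_l).\tag{14}$$
For a connected set $\Gamma\subset\mathbb B(0,D')$, the closed balls $\mathbb B(x_l,a)$ that meet $\Gamma$ have a connected intersection graph. Their centers satisfy $U(x_l)\le\sup_\Gamma U+d$. We can therefore chain (14) along $\Gamma$ using at most $n$ terms.

*The diffusion.* For each $i$ in (13), join $x_i$ to $x^*$ by a path on which $U\le U(x_i)+H$. Along the resulting chain, $w_i\lesssim e^Hw_l$. The Poincaré inequality on a ball gives $w_lv_l\lesssim\int_{B_l}\|\nabla f\|^2d\pi$. Hence
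$$\operatorname{Var}_\pi f-\epsilon_{\rm TV}^2\lesssim e^H\int\|\nabla f\|^2d\pi.\tag{15}$$

*MALA.* Now take $\Gamma$ to be the component of $\{U\le U(x_i)\}$ containing $x_i$. It is compact, and a minimizer of $U$ on it is a critical point. Let $J=\{j:\|\nabla U(x_j)\|\le a\}$. Chaining to that critical point gives
$$\operatorname{Var}_\pi f-\epsilon_{\rm TV}^2\lesssim\sum_lw_lv_l+\sum_{j\in J}w_j(f_j-f_1)^2.\tag{16}$$
If $q_h$ is the proposal density, the Dirichlet form of MALA is
$$\mathcal E_h(f)=\frac12\iint(f(x)-f(y))^2\min\{\pi(x)q_h(x,y),\pi(y)q_h(y,x)\}\,dx\,dy.$$

Take $h_-=a^2/d$. For $x,y\in B_l$ we have $\|y-x+h_-\nabla U(x)\|\le7a$, so $q_{h_-}(x,y)\gtrsim1/\operatorname{vol}(B_l)$. Thus $w_lv_l\lesssim\mathcal E_{h_-}(f)$.

Take $h_+=D'/a=6D'^2/d$. For $j\in J$ and $x,y\in B_j\cup B_1$, we have $\|\nabla U(x)\|\le4a$, so $\|y-x+h_+\nabla U(x)\|\le8D'$. It follows that $q_{h_+}(x,y)\gtrsim1/\operatorname{vol}(B_1)$. Also $\pi(y)\gtrsim\pi(x)$ for $y\in B_1$, because $x_1$ is a global minimizer. Jensen's inequality gives $w_j(f_j-f_1)^2\lesssim\mathcal E_{h_+}(f)$.

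Substituting in (16),
$$\operatorname{Var}_\pi f-\epsilon_{\rm TV}^2\lesssim\mathcal E_{h_-}(f)+\mathcal E_{h_+}(f).\tag{17}$$

*Convergence.* Both processes are reversible, so their densities $f$ relative to $\pi$ remain in $[0,M]$. For the diffusion,
$$\frac d{ds}\operatorname{Var}_\pi f=-2\int\|\nabla f\|^2d\pi.$$
For the lazy MALA chain, each iteration reduces the variance by at least $\frac14(\mathcal E_{h_-}(f)+\mathcal E_{h_+}(f))$.

Initially the variance is at most $M$, and $\ln(M/\epsilon_{\rm TV}^2)\lesssim1$. By (15) and (17), it falls to at most $2\epsilon_{\rm TV}^2$ within the stated times. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}_\pi f}$, which completes the proof. ∎

## References

1. Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. I. Jordan. Sampling can be faster than optimization. *PNAS*, 2019. arXiv:1811.08413.
2. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.
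3. R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.
4. O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.*, 1992.
5. W. Tang, X. Y. Zhou. Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law. arXiv:2102.02339.
6. I. Kontoyiannis, S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196.
7. M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
8. E. Naldi, M. Rando, L. Rosasco, S. Villa. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353.
9. Z. Chen, D. Mikulincer, D. Reichman, A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.
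10. O. Chehab, A. Korba, A. Stromme, A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. *ICLR*, 2025.
11. D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.*, 2009.
12. R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.
13. M. Chak. On theoretical guarantees and a blessing of dimensionality for nonconvex sampling. arXiv:2411.07776.
14. Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
15. Y. Guan, S. M. Krone. Small-world MCMC and convergence to multi-modal distributions: from slow mixing to fast mixing. *Ann. Appl. Probab.*, 2007.
16. E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
17. A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 2017.
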